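\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}

\title{Convex Optimization with State-Dependent Interactions over Random Networks:
A Correction and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the algorithm studied by Alaviani and Kelkar for minimizing a
strongly convex function over the fixed-value points of a quasi-nonexpansive random
operator. Their convergence theorem is \emph{false as stated}, already for two agents
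and one link, so it cannot be proved at full strength. A corrected theorem is given
with a short, self-contained proof. It has two additional hypotheses, neither of which
can be deleted: the operators are demiclosed, and the step sizes summed over one round
of communication tend to zero. The second condition is \emph{necessary and sufficient}
in finite dimension; in infinite dimension the sum is multiplied by the length of the
round. The proof sums one descent inequality up to the record times of a scalar
sequence, and it needs no upper bound on the gradient parameter. For demiclosed
operators and stationary switching, it also gives mean square convergence for all the
step sizes originally allowed.
\end{abstract}

\section{Introduction}

Networks of agents that minimize a sum of private costs arise in power systems, sensing
and machine learning (see the survey \cite{survey}). Their links may fail at random, and
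the weight of a link may depend on the states at its ends \cite{CS,LOF}. Alaviani and
Kelkar \cite{AK} treat both features at once, by minimizing a convex function over the
fixed-value points of a quasi-nonexpansive random operator. Their main theorem
\cite[Sec.~4.1]{AK}, of which \cite{A19} contains an earlier version, concerns the
algorithm of \cite{AE}. It asserts almost sure convergence for all vanishing,
non-summable step sizes, provided that the operators defining the constraint occur
\emph{infinitely often}.

That assertion is false. Between two communications each agent drifts toward its own
minimizer, and infinitely many communications need not offset the drift (Example~1).
The assertion also fails for a single operator that is not demiclosed (Example~2).

The algorithm is a relative of the hybrid steepest descent method \cite{YO}. Short
convergence proofs for such methods rest on lemmas about real sequences due to Xu
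\cite{Xu}, Maing\'e \cite{Mainge}, Saejung and Yotkaew \cite{SY}, and He and Yang
\cite{HY}. Sequences of operators are treated in \cite{AKK,KM}, under a condition that
excludes repeated switching between operators with different fixed point sets. Switching
with rounds of bounded length is treated in \cite{CZ,CRZ} under regularity assumptions.
Randomly selected nonexpansive operators are studied in \cite{Iiduka}. For distributed
stochastic approximation, \cite{BFH} ties the step size to a vanishing communication
rate.

This paper proves a corrected theorem that allows rounds of unbounded length and
arbitrary dependence in the switching. The proof has three parts: one expansion of the
squared error, a lemma on record times, and a compactness argument. It does not use the
contraction property of the gradient step or any of the lemmas just mentioned. Nor does
it first establish that the iterates converge, or distinguish between monotone and
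non-monotone errors. The corrected theorem covers $B$-connected networks with all the
step sizes of \cite{AK}, and i.i.d.\ or Markovian networks with the step sizes
$(1+t)^{-\zeta}$, $0<\zeta\le1$, suggested there.

Section~2 fixes terminology and Section~3 states the problem. Section~4 contains the
convergence theorems, Section~5 the counterexamples, and Section~6 the remaining
question. The lemmas for the main theorem are proved in Appendices A--C, and the
corollaries in Appendix~D.

\emph{Notations:} $\HH$ is a real Hilbert space, $\rightharpoonup$ is weak convergence,
$\otimes$ is the Kronecker product, and $E$ is expectation. Time runs over
$t=0,1,2,\dots$.

\section{Preliminaries}

As in \cite[Secs.~3 and 4]{AK}, $\Omega^*$ is a finite set. A random operator
$T:\Omega^*\times\HH\to\HH$ is thus a finite family of maps.

\begin{definition}
The set of \emph{fixed-value points} of $T$ is
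$FVP(T)=\{z: T(\omega^*,z)=z \text{ for all }\omega^*\in\Omega^*\}$. We call $T$
\emph{quasi-nonexpansive} if $\|T(\omega^*,x)-z\|\le\|x-z\|$ for all $x$ whenever
$T(\omega^*,z)=z$.
\end{definition}

When $FVP(T)\ne\emptyset$, this agrees with the definition through random fixed points
in \cite{AK}. For $z\in FVP(T)$, squaring the defining inequality gives
\begin{equation}\label{qne}
\|x-T(\omega^*,x)\|^2\le 2\langle x-T(\omega^*,x),\,x-z\rangle
\qquad(x\in\HH,\ \omega^*\in\Omega^*).
\end{equation}
Conversely, any $z$ satisfying \eqref{qne} lies in $FVP(T)$, as one sees by taking $x=z$.
Since \eqref{qne} is affine in $z$, the set $FVP(T)$ is closed and convex.

\begin{definition}
We call $T$ \emph{demiclosed} if, for each $\omega^*$, the conditions
$y_j\rightharpoonup z$ and $\|y_j-T(\omega^*,y_j)\|\to0$ imply $T(\omega^*,z)=z$.
\end{definition}

Continuous operators in finite dimension are demiclosed, and so are nonexpansive
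operators in any dimension \cite{BC}.

The main proof uses two textbook facts \cite{BC}. First, bounded sequences in $\HH$ have
weakly convergent subsequences. Second, a continuously differentiable, strongly convex
function $f$ has a unique minimizer $x^*$ on a nonempty closed convex set $F$, and
\begin{equation}\label{opt}
\langle\nabla f(x^*),z-x^*\rangle\ge0\qquad(z\in F).
\end{equation}

\section{Problem Formulation}

Each of $m$ agents has a cost $f_i:\mathbb R^n\to\mathbb R$ and a state
$x_i\in\mathbb R^n$. Together they seek to solve
\begin{equation}\label{dist}
\min_x\ f(x):=\sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad
x\in\mathcal C:=\{x: x_1=\dots=x_m\}.
\end{equation}
An element $\omega^*\in\Omega^*$ labels a communication graph, whose $m\times m$ weight
matrix at the state $x$ is $\WW(\omega^*,x)$. Assumptions 1--4 below are those of
\cite{AK}.

\begin{assumption}
Each $\WW(\omega^*,x)$ is doubly stochastic and depends continuously on $x$.
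\end{assumption}

\begin{assumption}
For each $x$, the positive entries of $\sum_{\omega^*}\WW(\omega^*,x)$ form a strongly
connected graph.
\end{assumption}

Under these assumptions the operator $T(\omega^*,x)=(\WW(\omega^*,x)\otimes I_n)x$ has
$FVP(T)=\mathcal C$ and satisfies \eqref{qne} (see Appendix~D). This motivates the
following general problem.

\begin{problem}
Given a convex $f:\HH\to\mathbb R$ and a quasi-nonexpansive random operator $T$ with
$FVP(T)\neq\emptyset$, minimize $f$ over $FVP(T)$.
\end{problem}

\section{Algorithm and Its Convergence}

Let $\omega_0^*,\omega_1^*,\dots$ be random elements of $\Omega^*$. Fix $x_0\in\HH$,
$\eta\in(0,1)$, $\beta>0$, and step sizes $\alpha_t\in[0,1]$ such that
\[
\text{(a)}\ \ \alpha_t\to0,\qquad\qquad \text{(b)}\ \ \sum_t\alpha_t=\infty .
\]
These conditions are in force throughout. The algorithm of \cite{AE,AK} is
\begin{equation}\label{alg}
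x_{t+1}=\alpha_t\bigl(x_t-\beta\nabla f(x_t)\bigr)
+(1-\alpha_t)\bigl((1-\eta)x_t+\eta T(\omega_t^*,x_t)\bigr).
\end{equation}

\begin{assumption}
The function $f$ is differentiable, $\nabla f$ is $K$-Lipschitz, and for some $\rho>0$
we have $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\rho\|x-y\|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}
For some nonempty $\tilde K\subseteq\Omega^*$, the common fixed points of the maps
$T(\bar\omega,\cdot)$, $\bar\omega\in\tilde K$, are exactly the points of $FVP(T)$.
Almost surely, every element of $\tilde K$ recurs infinitely often.
\end{assumption}

We write $x^*$ for the solution of Problem~1. The claim of \cite{AK} is that
Assumptions 3 and 4, with $\beta<2/K$, imply $x_t\to x^*$ almost surely. To correct it we
must measure how long the elements of $\tilde K$ take to recur.

Let $s_t$ be the largest $s\le t$ such that every element of $\tilde K$ appears among
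$\omega_s^*,\dots,\omega_t^*$, and put $s_t=0$ if there is no such $s$. We call
$J_t=\{s_t,\dots,t\}$ the \emph{round} ending at $t$, and set
\[
\ell_t=t-s_t+1,\qquad \Delta_t=\sum_{k\in J_t}\alpha_k,\qquad
\Gamma_t=\begin{cases}\Delta_t&\text{if }\dim\HH<\infty,\\
\ell_t\Delta_t&\text{if }\dim\HH=\infty.\end{cases}
\]
The two additional hypotheses are the following.

\begin{assumption}
The operator $T$ is demiclosed.
\end{assumption}

\begin{assumption}
Almost surely, $\Gamma_t\to0$.
\end{assumption}

\subsection{Almost Sure Convergence}

We begin with a lemma on real sequences, which is proved in Appendix~A.

\begin{lemma}\label{records}
Let $\gamma,c>0$, let $\{a_t\}$ and $\{b_t\}$ be bounded real sequences, and let
$d_t\ge0$. Suppose that
\begin{equation}\label{descent}
a_{t+1}\le(1-\gamma\alpha_t)a_t-c\,d_t+\alpha_tb_t\qquad(t\ge t_0).
\end{equation}
Call an infinite set $R$ of times \emph{quiet} if, for some constant $C$,
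\[
\sum_{k=s}^t d_k\le C\sum_{k=s}^t\alpha_k\qquad(t\in R,\ t_0\le s\le t).
\]
If $\liminf_{t\in R}b_t\le0$ for every quiet set $R$, then $\limsup_t a_t\le0$.
\end{lemma}

The corrected main theorem reads as follows.

\begin{theorem}\label{main}
In Problem~1, let Assumptions 3--6 hold. Then, for every $\beta>0$ and every $x_0$, the
iterates \eqref{alg} satisfy $\|x_t-x^*\|\to0$ almost surely.
\end{theorem}

\begin{proof}
Fix a realization with $\Gamma_t\to0$, and put
\[
a_t=\|x_t-x^*\|^2,\qquad d_t=\langle x_t-T(\omega_t^*,x_t),\,x_t-x^*\rangle .
\]
By \eqref{qne}, $d_t\ge0$.

\emph{Step 1:} The iterates are bounded, and \eqref{descent} holds with
$b_t=L\alpha_t-2\beta\langle\nabla f(x^*),x_t-x^*\rangle$ for a constant $L$
(Lemma~\ref{step1} in Appendix~B).

\emph{Step 2:} Along any quiet set $R$ the iterates have a feasible weak cluster point,
so $\liminf_{t\in R}b_t\le0$ (Lemma~\ref{step2} in Appendix~C).

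\emph{Step 3:} Lemma~\ref{records} now gives $a_t\to0$.
\end{proof}

\begin{remark}
Lemma~\ref{records} is a variant of the lemmas in \cite{SY,HY}, which test only the times
at which a \emph{single} step makes little progress. The idea of examining the last time
at which a sequence rises is Maing\'e's \cite{Mainge}. Here we first add a drift to the
sequence, as in F.~Riesz's rising sun argument, and then take its record times. This
removes the monotone case and controls all intervals ending at a record time at once.
The finite-dimensional part of Appendix~C adapts the trapping argument for products of
paracontractions \cite{EKN}.
\end{remark}

\subsection{Mean Square Convergence}

For mean square convergence, Assumption~6 is needed only in probability.

\begin{theorem}\label{ms}
In Problem~1, let Assumptions 3--5 hold, and suppose that $\Gamma_t\to0$ in probability.
Then, for every $\beta>0$ and every $x_0$, we have $E\|x_t-x^*\|^2\to0$.
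\end{theorem}

\begin{proof}
We keep the notation above. By Lemma~\ref{step1}, $|b_t|\le M$ for a nonrandom $M$, and
$\gamma\alpha_t\le1$ for $t\ge t_0$. Given nonrandom numbers $\delta_t\to0$, let $\chi_t$
be the indicator of $\{\Gamma_t>\delta_t\}$, and define
\begin{equation}\label{q}
q_{t_0}=0,\qquad q_{t+1}=(1-\gamma\alpha_t)q_t+M\alpha_t\chi_t .
\end{equation}
Then $0\le q_t\le M/\gamma$, and \eqref{descent} holds with $a_t-q_t$ and $b_t-M\chi_t$
in place of $a_t$ and $b_t$.

Let $R$ be quiet. If $\chi_t=1$ for infinitely many $t\in R$, then $b_t-M\chi_t\le0$ at
those times. Otherwise $\Gamma_t\to0$ along $R$, and Lemma~\ref{step2} applies. Hence
Lemma~\ref{records} gives
\begin{equation}\label{path}
\limsup_t\,(a_t-q_t)\le0\qquad\text{for every realization.}
\end{equation}
By Fatou's lemma, $\limsup_t E[a_t-q_t]\le0$. Now choose $\delta_t\to0$ so slowly that
$E\chi_t\to0$. Lemma~\ref{records}, applied with $d_t=0$ to the expectation of \eqref{q},
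gives $Eq_t\to0$. Thus $Ea_t\to0$.
\end{proof}

The next corollary, proved in Appendix~D, treats the usual models of switching.

\begin{corollary}\label{laws}
In Problem~1, let Assumptions 3--5 hold. In each case below, $x_t\to x^*$ in mean square
for all step sizes satisfying {\rm(a)} and {\rm(b)}.
\begin{enumerate}
\item[\rm(i)] The sequence $\{\ell_t\}$ is almost surely bounded. Here convergence is
also almost sure.
\item[\rm(ii)] There are $B$ and $p>0$ such that, given any past, the next $B$ steps
contain all of $\tilde K$ with probability at least $p$. Here convergence is almost sure
if $\alpha_t\log^2t\to0$.
\item[\rm(iii)] The sequence $\{\omega_t^*\}$ is stationary. Here convergence is almost
sure if $\alpha_t=1/(1+t)$.
\end{enumerate}
\end{corollary}

Case (ii) includes i.i.d.\ switching and irreducible Markov chains on $\Omega^*$.

\subsection{Distributed Optimization}

For the network operator of Section~3, agent $i$ carries out \eqref{alg} as
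\begin{equation}\label{local}
x_{i,t+1}=\alpha_t\bigl(x_{i,t}-\beta\nabla f_i(x_{i,t})\bigr)
+(1-\alpha_t)\Bigl((1-\eta)x_{i,t}+\eta\sum_j\WW_{ij}(\omega_t^*,x_t)\,x_{j,t}\Bigr).
\end{equation}
Demiclosedness is automatic here, so only the condition on rounds has to be added.

\begin{corollary}\label{network}
In \eqref{dist}, let Assumptions 1, 2 and 4 hold, let each $f_i$ satisfy Assumption~3,
and let $\beta>0$. The iterates \eqref{local} converge to the solution almost surely if
$\Delta_t\to0$ almost surely, and in mean square if $\Delta_t\to0$ in probability. The
conclusions of Corollary~\ref{laws} hold as well.
\end{corollary}

The proof is in Appendix~D. It allows the weight of a link to vanish at some states.

\begin{remark}
The family of graphs that connects the network may change from round to round, as it
does under $B$-connectivity. To allow this, let $s_t$ be the largest $s\le t$ such that
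the maps used at times $s,\dots,t$ have $FVP(T)$ as their common fixed point set.
Theorems~\ref{main} and \ref{ms} and Corollary~\ref{network} remain valid. Indeed,
$\Omega^*$ has finitely many subsets, so in Appendix~C one may pass to a subsequence
along which $\{\omega_k^*:k\in J_t\}$ is constant and use this set as $\tilde K$.
\end{remark}

\section{Counterexamples}

\begin{example}[Assumption 6 is needed]
Take two agents with scalar states and costs $f_1(v)=\frac12(v-1)^2$ and
$f_2(v)=\frac12(v+1)^2$. Then $\rho=K=1$ and $x^*=(0,0)$. Their link is either off or
on, with
\[
\WW(\mathrm{off})=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
\WW(\mathrm{on})=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\tilde K=\{\mathrm{on}\}.
\]
Both maps are linear and nonexpansive. Assumptions 1--5 hold as soon as the link is
almost surely on infinitely often.

Take $\beta=1\in(0,2/K)$, any $\eta\in(0,1)$, and $x_0=(0,0)$. Then $x_t=(y_t,-y_t)$ with
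$y_t\in[0,1]$, and
\[
y_{t+1}=\begin{cases}\alpha_t+(1-\alpha_t)y_t&\text{if the link is off,}\\
\alpha_t+(1-\alpha_t)(1-\eta)y_t&\text{if it is on.}\end{cases}
\]
In both cases $1-y_{k+1}\le1-\alpha_k$; we use this at $k=s_t$. For $s_t<k\le t$ the
link is off, so $1-y_{k+1}=(1-\alpha_k)(1-y_k)$. Therefore
\begin{equation}\label{lower}
y_{t+1}\ge1-\prod_{k\in J_t}(1-\alpha_k)\ge1-e^{-\Delta_t}.
\end{equation}
Each of the following choices contradicts the main theorem of \cite{AK}, and also that of
\cite{A19}.

\emph{(i) A fixed schedule.} Let $\alpha_t=1/(1+t)$, and turn the link on exactly at the
times $2^j$. Then $\Delta_t\ge\frac12$ at $t=2^{j+1}-1$. Hence
$y_{2^{j+1}}\ge1-e^{-1/2}$ for all $j$, and both almost sure and mean square convergence
fail.

\emph{(ii) Independent switching.} Keep these step sizes, and turn the link on at time
$t$ independently with probability $1/(1+t)$. Assumption~4 holds by the second
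Borel--Cantelli lemma. The link is off at all of the times $j,\dots,2j-1$ with probability
$\prod_{k=j}^{2j-1}\frac{k}{k+1}=\frac12$. Hence $\Pr(y_{2j}\ge1-e^{-1/2})\ge\frac12$ for
all $j\ge1$, and again both kinds of convergence fail.

\emph{(iii) A fair coin.} Let the link follow independent fair coin tosses, and let
$\alpha_t=1/\log_2(t+2)$. For each $j\ge1$, choose $\lfloor2^j/j\rfloor$ disjoint blocks
of $j$ consecutive times in $[2^j,2^{j+1})$. The link is off throughout such a block
with probability $2^{-j}$. These events are independent and their probabilities have an
infinite sum, so almost surely infinitely many of them occur. At the end of each block
where this happens, $\Delta_t\ge j/(j+2)\ge\frac13$. Thus, almost surely,
$x_t\not\to x^*$, although $x_t\to x^*$ in mean square by Corollary~\ref{laws}.
\end{example}

\begin{remark}[Sharpness]
Fix $\Omega^*$, $\tilde K$, the step sizes, and any switching law under which each
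element of $\tilde K$ recurs infinitely often. For each $\bar\omega\in\tilde K$, consider
the network above with the link on exactly when $\omega_t^*=\bar\omega$. Then
\eqref{lower} holds with $\Delta_t$ replaced by the sum of the step sizes from the last
occurrence of $\bar\omega$ (or from time $0$, if there is none) to time $t$. The largest
of these sums over $\bar\omega\in\tilde K$ is $\Delta_t$. Together with
Theorem~\ref{main}, this shows that almost sure convergence holds for \emph{all}
finite-dimensional instances of Assumptions 3--5 with this $\tilde K$ \emph{if and only
if} $\Delta_t\to0$ almost surely. Likewise, mean square convergence holds for all of them
if and only if $\Delta_t\to0$ in probability.
\end{remark}

\begin{example}[Assumption 5 is needed]
Let $\HH=\mathbb R$ and let $\Omega^*$ have one element, so that
$\Gamma_t=\alpha_t\to0$. Put $T(x)=(x+1)/2$ for $x>1$, and $T(x)=0$ otherwise. The only
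fixed point is $0$, and $|T(x)|\le|x|$, so $T$ is quasi-nonexpansive and $x^*=0$. Take
$f(x)=\frac12(x-2)^2$, $\beta=1$ and $x_0=2$. Then $x_{t+1}$ is a convex combination of
$2$, $x_t$ and $T(x_t)$. By induction $x_t>1$ for all $t$, so $x_t\not\to x^*$.
\end{example}

\begin{remark}
The argument in \cite{AK} breaks down in its Lemma~6 (Appendix~C there). It passes a
strict inequality to a lower limit in order to show that $\|x_t-x^*\|$ is eventually
monotone. It then infers that $\{x_t\}$ converges to a feasible point from
$\|x_t-T(\omega_t^*,x_t)\|\to0$ and Assumption~4. Neither inference is valid.
\end{remark}

\section{Conclusions and Future Work}

Infinite recurrence of the operators does not make \eqref{alg} converge. For demiclosed
operators in finite dimension, the exact requirement is that the step sizes summed over
a round tend to zero. In infinite dimension we have shown that $\ell_t\Delta_t\to0$ is
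sufficient. Whether the factor $\ell_t$ can be removed there is not settled in this
paper.

\appendix

\section{Record times}

\begin{proof}[Proof of Lemma~\ref{records}]
Fix $\varepsilon>0$ and put $V_t=a_t+\varepsilon\sum_{k<t}\alpha_k$. By (b),
$V_t\to\infty$, so the set of record times
\[
R=\{t\ge t_0:\ V_{t+1}>V_s\text{ whenever }t_0\le s\le t\}
\]
is infinite. For $t\in R$ and $t_0\le s\le t$, summing \eqref{descent} gives
\begin{equation}\label{sum}
0<V_{t+1}-V_s\le\sum_{k=s}^t\alpha_k(\varepsilon+b_k-\gamma a_k)-c\sum_{k=s}^td_k .
\end{equation}
Since $a_k$ and $b_k$ are bounded, $R$ is quiet. So is each of its infinite subsets, and
hence $\limsup_{t\in R}b_t\le0$. Taking $s=t$ in \eqref{sum} gives
$\gamma a_t<\varepsilon+b_t$ for $t\in R$. Also $a_{t+1}\le a_t+o(1)$ by \eqref{descent}
and (a). Therefore $\limsup_{t\in R}a_{t+1}\le\varepsilon/\gamma$.

Given $j>\min R$, let $t$ be the last element of $R$ before $j$. No later record has been
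set, so $V_j\le V_{t+1}$, and thus $a_j\le a_{t+1}$. Since $t\to\infty$ with $j$, we get
$\limsup_ja_j\le\varepsilon/\gamma$. Now let $\varepsilon\to0$.
\end{proof}

\section{The descent inequality}

\begin{lemma}\label{step1}
Under Assumption~3, there are nonrandom constants $\gamma,c,L>0$ and $t_0$ such that
$\gamma\alpha_t\le1$ for $t\ge t_0$ and \eqref{descent} holds for the sequences
$a_t,b_t,d_t$ in the proof of Theorem~\ref{main}. Moreover, $\{x_t\}$ is bounded by a
nonrandom constant.
\end{lemma}

\begin{proof}
Put $g=\nabla f(x^*)$, $u_t=x_t-T(\omega_t^*,x_t)$ and $\lambda_t=(1-\alpha_t)\eta$. Then
\eqref{alg} and \eqref{qne} read
\begin{equation}\label{form}
x_{t+1}=x_t-\lambda_tu_t-\alpha_t\beta\nabla f(x_t),\qquad \|u_t\|^2\le2d_t .
\end{equation}
Let $\theta=\sqrt\eta$, so that $\lambda_t\le\theta^2$. Convexity of $\|\cdot\|^2$ and the
bound $\|\nabla f(x_t)\|\le\|g\|+K\sqrt{a_t}$ give
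\[
\|x_{t+1}-x_t\|^2\le\frac{\lambda_t^2\|u_t\|^2}{\theta}
+\frac{\alpha_t^2\beta^2\|\nabla f(x_t)\|^2}{1-\theta}
\le2\theta\lambda_td_t+L\alpha_t^2(1+a_t),
\]
where $L=\beta^2(\|g\|^2+K^2)/(1-\theta)$. Expanding $\|x_{t+1}-x^*\|^2$ and using strong
convexity, we obtain
\[
a_{t+1}\le a_t-2(1-\theta)\lambda_td_t
-2\alpha_t\beta\bigl(\rho a_t+\langle g,x_t-x^*\rangle\bigr)+L\alpha_t^2(1+a_t).
\]
Put $\gamma=\beta\rho$ and $c=(1-\theta)\eta$. Choose $t_0$ such that
$\alpha_t\le\min\{1/2,\,\gamma/L,\,1/\gamma\}$ for $t\ge t_0$. Then \eqref{descent}
follows.

For $t\ge t_0$ we have $b_t\le\gamma+2\beta\|g\|\sqrt{a_t}\le\frac\gamma2(a_t+A)$, where
$A=2+4\|g\|^2/\rho^2$. Hence \eqref{descent} gives
\[
a_{t+1}\le\Bigl(1-\frac{\gamma\alpha_t}2\Bigr)a_t+\frac{\gamma\alpha_t}2A
\le\max\{a_t,A\}.
\]
Since $x_0,\dots,x_{t_0}$ take only finitely many values, the bound follows.
\end{proof}

\section{Feasibility along quiet sets}

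\begin{lemma}\label{step2}
Let Assumptions 3--5 hold, and fix any realization. If $R$ is quiet and $\Gamma_t\to0$
along $R$, then $\{x_t\}_{t\in R}$ has a weak cluster point in $FVP(T)$, and
$\liminf_{t\in R}b_t\le0$.
\end{lemma}

\begin{proof}
All limits are taken along $R$. Since $\Delta_t\to0$, condition (b) forces
$s_t\to\infty$. So for large $t$ every element of $\tilde K$ occurs during $J_t$, and
quietness gives
\[
S_t:=\sum_{k\in J_t}(d_k+\alpha_k)\le(C+1)\Delta_t\to0 .
\]
Passing to an infinite subset of $R$, we may assume that $x_{s_t}\rightharpoonup z$. We
claim that
\begin{equation}\label{still}
\max_{k\in J_t}\|x_k-x_{s_t}\|\to0 .
\end{equation}
Suppose this is known. For $\bar\omega\in\tilde K$, choose $k_t\in J_t$ with
$\omega^*_{k_t}=\bar\omega$. Then $x_{k_t}\rightharpoonup z$ and
$\|u_{k_t}\|^2\le2S_t\to0$, so $T(\bar\omega,z)=z$ by Assumption~5. Hence $z\in FVP(T)$.
Also $x_t\rightharpoonup z$, so $b_t\to-2\beta\langle\nabla f(x^*),z-x^*\rangle\le0$ by
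\eqref{opt}.

It remains to prove \eqref{still}. Let $G=\sup_k\beta\|\nabla f(x_k)\|$, which is finite
by Lemma~\ref{step1}.

\emph{Infinite dimension.} By \eqref{form},
$\|x_{k+1}-x_k\|^2\le(4+2G^2)(d_k+\alpha_k)$. By the Cauchy--Schwarz inequality, the
square of the maximum in \eqref{still} is at most $(4+2G^2)\ell_tS_t=O(\Gamma_t)$, which
tends to zero.

\emph{Finite dimension.} Now $x_{s_t}\to z$ in norm. There are $r,N>0$ such that
\begin{equation}\label{trap}
\|T(\omega^*,x)-z\|\le\|x-z\|+N\langle x-T(\omega^*,x),x-x^*\rangle
\qquad(\|x-z\|\le r,\ \omega^*\in\Omega^*).
\end{equation}
As $\Omega^*$ is finite and the inner product is nonnegative, it suffices to check this
for one $\omega^*$ at a time. If $T(\omega^*,z)=z$, it follows from
quasi-nonexpansivity. If not, Assumption~5 gives $\delta>0$ such that
$\|x-T(\omega^*,x)\|\ge\delta$ for all $x$ near $z$. For such $x$,
\[
\|T(\omega^*,x)-z\|\le\|x-z\|+\|x-T(\omega^*,x)\|^2/\delta,
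\]
and \eqref{qne} gives \eqref{trap} with $N=2/\delta$.

By \eqref{form} and \eqref{trap}, $\|x_{k+1}-z\|\le\|x_k-z\|+Nd_k+G\alpha_k$ whenever
$\|x_k-z\|\le r$. Induction on $k$ therefore gives
\[
\|x_k-z\|\le\|x_{s_t}-z\|+(N+G)S_t\qquad(k\in J_t)
\]
as soon as the right side is at most $r$. The right side tends to zero, which proves
\eqref{still}.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{laws}]
By definition of $\Gamma_t$,
\begin{equation}\label{short}
\ell_t\le j\quad\Longrightarrow\quad\Gamma_t\le j^2\sup_{k>t-j}\alpha_k .
\end{equation}
This settles (i). It also shows that Theorem~\ref{ms} applies whenever
$\sup_t\Pr(\ell_t>j)\to0$ as $j\to\infty$. Note that if $\ell_t>j$, then the last $j$
steps up to time $t$ miss an element of $\tilde K$.

In case (ii) it follows that $\Pr(\ell_t>jB)\le(1-p)^j$, which gives mean square
convergence. The Borel--Cantelli lemma gives $\ell_t=O(\log t)$ almost surely. By
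\eqref{short}, Assumption~6 then holds if $\alpha_t\log^2t\to0$.

In case (iii), let $A_j$ be the event that $\omega_0^*,\dots,\omega_{j-1}^*$ miss an
element of $\tilde K$. By stationarity and Assumption~4,
$\Pr(\ell_t>j)\le\Pr(A_j)\to0$, which gives mean square convergence. Let $\mathcal I$ be
the invariant $\sigma$-algebra. By Birkhoff's ergodic theorem, the upper density of
$\{t:\ell_t>j\}$ is almost surely at most $\Pr(A_j\mid\mathcal I)$, and this decreases to
zero almost surely as $j\to\infty$.

Now let $\alpha_t=1/(1+t)$, and take $\delta_t=(1+t)^{-1/2}$ in \eqref{q}. For fixed $j$
and large $t$, \eqref{short} shows that $\chi_t=1$ forces $\ell_t>j$. Hence
$\sum_{k<t}\chi_k=o(t)$ almost surely. For $0<\varepsilon<1$ and
$s=\lceil\varepsilon t\rceil$, iterating \eqref{q} from $s$ to $t$ gives
\[
q_t\le\frac M\gamma\exp\Bigl(-\gamma\sum_{k=s}^{t-1}\alpha_k\Bigr)
+\frac Ms\sum_{k<t}\chi_k\ \longrightarrow\ \frac M\gamma\,\varepsilon^\gamma .
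\]
So $q_t\to0$ almost surely, and \eqref{path} gives $a_t\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{network}]
Write $\WW=\WW(\omega^*,x)$ and $W=\WW\otimes I_n$. Double stochasticity gives
$\|W\|\le1$ and $Wz=W^{\top}z=z$ for $z\in\mathcal C$. For such $z$ we therefore have
$\|Wx-z\|\le\|x-z\|$, which is \eqref{qne}, and
\begin{equation}\label{energy}
\langle x-Wx,x-z\rangle=\frac12\sum_{i,j}\WW_{ij}\|x_i-x_j\|^2 .
\end{equation}
This identity and Assumption~2 show that $FVP(T)=\mathcal C$. Assumption~3 holds for $f$,
and Assumption~5 holds by continuity.

Apart from \eqref{qne}, the proofs above use quasi-nonexpansivity only to obtain
\eqref{trap}, which we now check directly. Given any $z\in\mathbb R^{mn}$, choose $r,N>0$
such that
\[
\|z_i-z_j\|\le\frac N2\|x_i-x_j\|^2\qquad\text{for all } i,j \text{ whenever }\|x-z\|\le r.
\]
This is possible because either $z_i=z_j$, or $\|x_i-x_j\|$ is bounded away from zero
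near $z$. For such $x$,
\[
\|Wx-z\|\le\|W(x-z)\|+\|Wz-z\|\le\|x-z\|+\sum_{i,j}\WW_{ij}\|z_i-z_j\| .
\]
By \eqref{energy} at the point $x^*\in\mathcal C$, the last sum is at most
$N\langle x-Wx,x-x^*\rangle$. This proves \eqref{trap}.
\end{proof}

\end{document}
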